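\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\rec}{\mathit{rec}}
\newcommand{\het}{\mathit{het}}
\newcommand{\sm}{\setminus}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\begin{document}
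\title{Log-mean linear parameterization and smoothness of mixed graph models for arbitrary collapsings of discrete variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
\citet{rov13} replaced discrete variables by the indicators of their non-baseline levels, and proved that every bi-directed graph model on the indicators is obtained by setting to zero the log-mean linear parameters of the disconnected sets. We allow each variable to be replaced by an arbitrary family of collapsed versions, and the graph to be an acyclic directed mixed graph. A counting condition on the families, called tightness, decides whether the theorem extends. If it holds, every model is a curved exponential family defined by explicit linear constraints on log-mean linear parameters. If it fails, no continuous parameterization obeys the disconnected set rule and, given logarithmically many other variables, some mixed graph model is singular. The natural dichotomizations of ordinal variables are tight. Finally, bi-directed graph models are shown to be smooth for all families, so that they can be specified without a baseline level.
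\end{abstract}

\section{Introduction}\label{sec:intro}
In a bi-directed graph model, groups of variables with no edge between them are marginally independent \citep{cw93,ric03}. Adding arrows gives the \emph{acyclic directed mixed graphs} (ADMGs), which also express conditional independencies. For strictly positive contingency tables these models are known to be smooth. Parameterizations are given by \citet{dr08}, \citet{lmb09} and \citet{rll13} for bi-directed graphs, by \citet{drt09} for a class of chain graphs, and by \citet{er13,er14} for all ADMGs. Building on \citet{bps22}, \citet{ps24} proved smoothness for any list of marginal independencies. In all of these results the independencies relate whole variables. Smooth models with context specific statements are studied by \citet{cf14}.

An independence may hold only after some levels have been merged. To display such statements, \citet{rov13} gave a variable several vertices, one for the indicator of each level other than a baseline. The table of the indicators has structural zeros, so the results above do not apply to it. His main theorem shows that bi-directed graph models on the indicators are nevertheless defined by zero constraints on the \emph{log-mean linear} (LML) parameters. He left open how the baseline should be chosen for ordinal variables, and for variables with no natural baseline. His running example shows what the theorem leaves out.

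\begin{exmp}[\emph{Genotype and disease stage}]\label{ex:gen}
Let $Y_1\in\{0,1,2,3\}$ be the stage of a disease and $Y_2\in\{0,1,2\}$ the number of mutant alleles at a locus. The natural dichotomizations of $Y_1$ are $X_{c_k}=1(Y_1\ge k)$, $k=1,2,3$. Of these, $X_{c_2}$ does not isolate a single level, so no baseline produces it. The genotype has the dominant, recessive and heterozygote dichotomizations $X_{\dom}=1(Y_2\ge1)$, $X_{\rec}=1(Y_2=2)$ and $X_{\het}=1(Y_2=1)$, and every baseline discards one of them. Lastly, the hypothesis that the onset of the disease depends on the genotype only through $X_{\dom}$ is a conditional independence, and calls for an arrow.
\end{exmp}

In this paper both the collapsings and the edge types are arbitrary. Our main result, Theorem~\ref{thm:main}, extends the theorem of \citet{rov13} to ADMGs and to all families of collapsings that are \emph{tight}. A family of dichotomizations is tight when the number of its logically independent subfamilies equals the number of levels. The theorem also shows that tightness is necessary in two senses. Without it, no continuous parameterization represents bi-directed graphs by the disconnected set rule. Moreover, if there are enough variables, some ADMG model is not a smooth manifold. To our knowledge the extension to ADMGs is new even for the indicators of \citet{rov13}. A second result, Theorem~\ref{thm:cum}, shows that singularities never arise for bi-directed graphs. Together, these results deal with ordinal variables and with variables having no baseline.

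Several ingredients come from earlier work. Heads and tails are taken from \citet{er14}, and conditional LML parameters were used for regression by \citet{lr17}. Tightness amounts to the existence of an interaction decomposition in the sense of \citet{sp19}, and for binary vectors it defines the lopsided sets of \citet{law83}. Our singular models elaborate the known example in which two variables are independent both marginally and given a third \citep{br02,drt09}. The use of cumulants to express independence is classical; see \citet{str90}.

Section~\ref{sec:back} collects the graphical notions and the theorem to be extended. Section~\ref{sec:zeros} develops LML parameters for tables with structural zeros, and Section~\ref{sec:exp} states the main results. Section~\ref{sec:app} applies them to particular kinds of variable, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Appendix.

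\section{Mixed graph models and their parameterizations}\label{sec:back}

\subsection{Acyclic directed mixed graph models}
An ADMG $\G$ on a finite set $F$ has directed and bi-directed edges, possibly one of each between the same two vertices, and no directed cycle. For $L\subseteq F$ we write $\G_L$ for the induced subgraph, $\pa(L)$ for the parents of $L$, and $\an(L)\supseteq L$ for its ancestors. We abbreviate $L\sm\{f\}$ to $L\sm f$. A set $K$ is \emph{ancestral} if $\an(K)=K$. A set is \emph{complete} if any two of its vertices are joined by an edge of some type. The \emph{districts} of a graph are the connected components of its bi-directed part.

A set $H$ is \emph{barren} if none of its vertices is an ancestor of another. Every ancestral set $K$ equals $\an(H)$ for exactly one barren set $H$, namely the set of vertices without children in $\G_K$. Moreover, $\an(L)=K$ if and only if $H\subseteq L\subseteq K$. A nonempty barren set $H$ is a \emph{head} if it lies in one district $D$ of $\G_{\an(H)}$, and its \emph{tail} is then $T(H)=(D\cup\pa(D))\sm H$. In a bi-directed graph every set is barren, the heads are the connected sets, and the tails are empty.

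A \emph{collider path} is a single edge, or a path on which two arrowheads meet at every inner vertex. The \emph{augmented graph} is the undirected graph that joins the endpoints of all collider paths. For disjoint sets $A,B,S$, we say that $A$ and $B$ are \emph{m-separated} by $S$ if $S$ separates them in the augmented graph of $\G_{\an(A\cup B\cup S)}$. This agrees with the usual path criterion \citep{ric03}. A random vector $X_F$ is \emph{Markov} for $\G$ if $X_A\ci X_B\mid X_S$ for all such triples. For a bi-directed graph this is equivalent to the \emph{connected set Markov property}: the components of each disconnected set index mutually independent subvectors \citep{ric03}. Neither that equivalence nor the next one requires positivity.

\begin{thm}[Theorem 2 in \citet{ric03}]\label{thm:local}
$X_F$ is Markov for $\G$ if and only if
\begin{equation}\label{eq:local}
X_f\ci X_{K\sm(D\cup\pa(D))}\mid X_{(D\cup\pa(D))\sm f}
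\end{equation}
whenever $K$ is ancestral, $f\in K$ has no children in $\G_K$, and $D$ is the district of $f$ in $\G_K$.
\end{thm}

A \emph{smooth parameterization} of an open probability simplex is a diffeomorphism onto an open subset of Euclidean space. A \emph{curved exponential family} is a smooth embedded submanifold of the simplex. The \emph{tangent cone} of a model at $p_0$ is the set of limits of $(p_n-p_0)/\epsilon_n$ with $p_n$ in the model and $\epsilon_n\downarrow0$. For a curved exponential family it is a linear space.

\subsection{The LML parameters and binary expansions}
Let $Y_V=(Y_v)_{v\in V}$, where $Y_v$ has levels $I_v=\{0,\dots,d_v\}$ and $d_v\ge1$. Put $\I_U=\prod_{v\in U}I_v$ and $\J_U=\prod_{v\in U}(I_v\sm0)$, and let $\Delta$ be the simplex of strictly positive distributions on $\I_V$. The M\"obius parameters $\pr(Y_U=j_U)$, for $U\ne\emptyset$ and $j_U\in\J_U$, are affine coordinates on $\Delta$. The LML parameters are
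\[
\gamma^{j_U}=\sum_{E\subseteq U}(-1)^{|U\sm E|}\log\pr(Y_E=j_E).
\]
For $B\subseteq V$, the \emph{$B$-expansion} replaces each $Y_v$, $v\in B$, by the indicators of its nonzero levels. A set of the resulting variables that contains at most one indicator of each $Y_v$ can be written $Q\cup j_U$, with $Q\subseteq V\sm B$, $U\subseteq B$ and $j_U\in\J_U$.

\begin{thm}[Theorem 4.2 in \citet{rov13}]\label{thm:rov}
Let $\G$ be a bi-directed graph on the $B$-expansion in which the indicators of each variable form a complete set. A distribution in $\Delta$ is Markov for $\G$ if and only if $\gamma^{j_Q\cup j_U}=0$ for every disconnected set of the form $Q\cup j_U$ and every $j_Q\in\J_Q$.
\end{thm}

\section{The LML parameterization for tables with structural zeros}\label{sec:zeros}
Let $X_F$ be a random vector with an arbitrary finite support $\C$, and let $\Delta(\C)$ be the set of distributions whose support is exactly $\C$. We write $\C_L$ for the support of $X_L$, so that $\C_\emptyset$ is a single point. For disjoint $H,R$ and $x_R\in\C_R$, the \emph{slice} $\C_H(x_R)$ is the support of $X_H$ given $X_R=x_R$.

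Let $\A(L)$ be the space of real functions on $\C$ that depend only on $x_L$, and set
\[
m_L=\dim\A(L)-\dim\sum_{f\in L}\A(L\sm f),\qquad m_\emptyset=1 .
\]
Thus $m_L$ counts the degrees of freedom of the highest order interaction in the incomplete table $\C_L$. By duality it is the dimension of the space of \emph{contrasts} on $\C_L$, that is, of real tables on $\C_L$ whose sums over any one coordinate all vanish.

\begin{defn}
The support $\C$ is \emph{tight} if $\sum_{L\subseteq F}m_L=|\C|$. When $\C\subseteq\{0,1\}^F$, a set $L$ is \emph{primary} if $\C_L=\{0,1\}^L$. The empty set is primary.
\end{defn}

\begin{lem}\label{lem:tight}
\begin{itemize}
\item[(i)] Every support satisfies $\sum_Lm_L\ge|\C|$.
\item[(ii)] If $\C=\prod_v\C_{F_v}$ for a partition $(F_v)$ of $F$, then $m_L=\prod_vm_{L\cap F_v}$, and $\C$ is tight if and only if every $\C_{F_v}$ is tight.
\item[(iii)] If $\C\subseteq\{0,1\}^F$, then $m_L=1$ for primary $L$ and $m_L=0$ otherwise. Hence $\C$ is tight if and only if it has as many primary sets as cells.
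\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For indicators of levels, our primary sets are those of \citet{rov13}. In combinatorics they are called shattered sets. The binary case of (i) is the inequality of \citet{paj85}, and the supports attaining equality are called lopsided or ample \citep{law83,bcdk06}. \citet{cm26} extend ampleness to non-binary products by way of shattering; we do not use that notion.

\begin{exmp}[\emph{Two-way tables}]\label{ex:two}
If $|F|=2$, then $\C$ is the edge set of a bipartite graph with, say, $n$ vertices and $c$ components. The contrasts form its cycle space, so $m_F=|\C|-n+c$. Hence $\sum_Lm_L=|\C|+c-1$, and $\C$ is tight if and only if the graph is connected.
\end{exmp}

We next need a substitute for $\J_U$. For each finite set $\D$ of cells with coordinates in $H\neq\emptyset$, fix a subset $\J(\D)\subseteq\D$ whose indicators form a basis of $\mathbb{R}^{\D}$ modulo the span of the functions that omit a coordinate. When $\D$ is a product, we take the cells in which no coordinate has its smallest value. Write $\J_H(x_R)=\J(\C_H(x_R))$. This set may be empty, and it depends on $x_R$ only through the slice.

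\begin{defn}
Let $\G$ be an ADMG on $F$. The \emph{LML parameter} $\gamma$ of a distribution in $\Delta(\C)$ has the entries
\begin{equation}\label{eq:gamma}
\gamma^{j_H}(x_R)=\sum_{E\subseteq H}(-1)^{|H\sm E|}\log\pr(X_E=j_E\mid X_R=x_R),
\end{equation}
where $H$ is a nonempty barren set, $R=\an(H)\sm H$, $x_R\in\C_R$ and $j_H\in\J_H(x_R)$.
\end{defn}

All probabilities in (\ref{eq:gamma}) are positive, because $j_H$ lies in the slice. For a bi-directed graph $R$ is empty, so $\gamma$ is the same for all such graphs, and we write its entries as $\gamma^{j_H}$.

We call $\C$ \emph{compatible} with $\G$ if $\C_{A\cup B}(x_S)=\C_A(x_S)\times\C_B(x_S)$ whenever $S$ m-separates $A$ and $B$ and $x_S\in\C_S$. A tail $T$ m-separates its head $H$ from $R\sm T$, so compatibility gives $\J_H(x_R)=\J_H(x_T)$. This makes condition (b) below meaningful.

\begin{thm}\label{thm:support}
Let $\G$ be an ADMG on $F$. A distribution in $\Delta(\C)$ is Markov for $\G$ if and only if $\C$ is compatible with $\G$ and the entries of $\gamma$ satisfy
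\begin{itemize}
\item[(a)] $\gamma^{j_H}(x_R)=0$ whenever $H$ is not a head;
\item[(b)] $\gamma^{j_H}(x_R)=\gamma^{j_H}(x'_R)$ whenever $H$ is a head with tail $T$ and $x_T=x'_T$.
\end{itemize}
If $\C$ is tight, then $\gamma$ is a smooth parameterization of $\Delta(\C)$. In that case the Markov distributions in $\Delta(\C)$, if there are any, form a curved exponential family of dimension
\begin{equation}\label{eq:dim}
\sum_{H\ \mathrm{head}}\ \sum_{H\subseteq L\subseteq H\cup T(H)}m_L .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The proof recovers the distribution from $\gamma$ by a finite recursion. The likelihood is therefore available in closed form, as it is for the original LML parameters.

\section{Arbitrary collapsings and expanded mixed graphs}\label{sec:exp}

\begin{defn}
A \emph{collapsing} of $Y_v$ is a nonconstant real function $f$ on $I_v$, and we set $X_f=f(Y_v)$. An \emph{expansion} of $Y_v$ is a finite family $F_v$ of collapsings that together distinguish all the levels. An expansion of $Y_V$ is a disjoint union $F=\bigcup_{v\in V}F_v$ of such families. An \emph{expanded graph} is an ADMG on $F$ in which every $F_v$ is complete.
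\end{defn}

The support of $X_F$ is $\C=\prod_v\C_{F_v}$. It is in bijection with $\I_V$, so we identify $\Delta(\C)$ with $\Delta$. The model $M(\G)$ of an expanded graph is the set of distributions in $\Delta$ under which $X_F$ is Markov for $\G$. We call $F_v$ tight if $\C_{F_v}$ is tight. For a family of dichotomizations, Lemma~\ref{lem:tight} turns this into the condition
\begin{equation}\label{eq:count}
\text{number of primary subsets of }F_v=\text{number of levels of }Y_v .
\end{equation}
The following is our main result.

\begin{thm}\label{thm:main}
Let $F$ be an expansion of $Y_V$.
\begin{itemize}
\item[(i)] Suppose that every $F_v$ is tight, and let $\G$ be any expanded graph. Then $\gamma$ is a smooth parameterization of $\Delta$. The model $M(\G)$ is defined by the linear constraints (a) and (b) of Theorem~\ref{thm:support}, and it is a curved exponential family of dimension (\ref{eq:dim}). If $\G$ is bi-directed, the constraints are that $\gamma^{j_L}=0$ for every disconnected set $L$ and every $j_L\in\J(\C_L)$.
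\item[(ii)] Suppose that some $F_v$ is not tight and $|V|\ge2$. Then there is no continuous injection $\theta:\Delta\to\mathbb{R}^{|\I_V|-1}$, with coordinates labelled by subsets of $F$, such that for every bi-directed expanded graph $\G$ the model $M(\G)$ is the common zero set of the coordinates whose labels are disconnected in $\G$. Labels may be repeated.
\item[(iii)] Suppose that some $F_v$ is not tight and $|V|\ge3+\lfloor\log_2|I_v|\rfloor$. Then there is an expanded graph $\G$ such that the tangent cone of $M(\G)$ at the uniform distribution is not a linear space. In particular, $M(\G)$ is not a curved exponential family.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Thus, when $|V|\ge3+\max_v\lfloor\log_2|I_v|\rfloor$, three properties are equivalent: tightness, the existence of a parameterization obeying the disconnected set rule, and smoothness of all expanded graph models.

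Theorem~\ref{thm:rov} is a special case of (i). For $v\notin B$, let $F_v$ consist of the identity alone, so that $\sum_{L\subseteq F_v} m_L=1+d_v$. For $v\in B$, the primary subsets of $F_v$ are the empty set and the $d_v$ singletons. Both families are therefore tight. By Lemma~\ref{lem:tight}, $m_L\ne0$ exactly when $L$ has the form $Q\cup j_U$. For these sets $\C_L$ is a product, $\J(\C_L)=\J_Q\times\{1_U\}$, and (\ref{eq:gamma}) equals $\gamma^{j_Q\cup j_U}$.

\begin{exmp}[\emph{Genotype and disease stage cont.}]
The families $F_1=\{c_1,c_2,c_3\}$ and $F_2=\{\dom,\rec\}$ contain no primary pair, so both satisfy (\ref{eq:count}). Take all bi-directed edges within each family, and add $\dom\to c_1$ and $\rec\to c_3$. In this model $\pr(Y_1\ge k\mid Y_2)$ is a function of $X_{\dom}$ for $k=1$, constant for $k=2$, and a function of $X_{\rec}$ for $k=3$. The sets contributing to (\ref{eq:dim}) are the five singletons, $\{c_1,\dom\}$ and $\{c_3,\rec\}$. The dimension is therefore $7$, against $11$ for the saturated model.

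The family $\{\dom,\rec,\het\}$ has four primary sets and three levels, so it is not tight. Consider it together with two binary variables $X_y$ and $X_z$. Join the three genotype vertices by bi-directed edges, and add $y\to z$, $z\to\dom$, $z\to\rec$ and $z\leftrightarrow\het$. The model states that $X_y\ci Y_2\mid X_z$ and $X_y\ci X_{\het}$. Given the first statement, the second is equivalent to
\[
\cov(X_y,X_z)\,\cov(X_z,X_{\het})=0 ,
\]
so the model consists of two crossing pieces.
\end{exmp}

Arrows are essential in part (iii), as we now show. For $i_U\in\I_U$, let $\kappa^{i_U}$ be the joint cumulant of the indicators $1(Y_v=i_v)$, $v\in U$. Let $\kappa$ be the vector of the $\kappa^{j_U}$ with $U\ne\emptyset$ and $j_U\in\J_U$. For $|U|\ge2$ and functions $\phi_v$ of $Y_v$, multilinearity gives
\begin{equation}\label{eq:cum}
\cum(\phi_v:v\in U)=\sum_{j_U\in\J_U}\kappa^{j_U}\prod_{v\in U}\{\phi_v(j_v)-\phi_v(0)\},
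\end{equation}
which is a linear form in $\kappa$. For $L\subseteq F$, put $U(L)=\{v:L\cap F_v\ne\emptyset\}$.

\begin{thm}\label{thm:cum}
The vector $\kappa$ is a smooth parameterization of $\Delta$. For any expansion, tight or not, and any bi-directed expanded graph $\G$, the model $M(\G)$ is defined by the linear constraints
\[
\cum(\phi_v:v\in U(L))=0\quad\text{for all disconnected $L$ and all }\phi_v\in\A(L\cap F_v).
\]
In particular, $M(\G)$ is a curved exponential family.
\end{thm}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Ordinal and partially ordered variables}
Take any tree with vertex set $I_v$. Deleting an edge splits the levels in two, and so defines a dichotomization. For two different edges, one of the four joint values is impossible. There are therefore $1+d_v$ primary sets, and the family is tight. A star gives the indicators of \citet{rov13}, with the baseline at its centre. A path gives all the cut points $1(Y_v\ge k)$ of an ordinal variable, with no baseline to be chosen. For ordinal variables and a bi-directed graph, the two-way parameters are
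\[
\log\frac{\pr(Y_u\ge k,\,Y_v\ge l)}{\pr(Y_u\ge k)\,\pr(Y_v\ge l)} ,
\]
one for each possible edge between two cut points. The dimension of a model is the number of nonempty connected sets with at most one cut point of each variable. Cumulative probabilities also serve as coordinates in \citet{ps24}, for independencies among whole variables.

Tight families may contain crossing dichotomizations. Suppose that certain events, such as mutations, must occur in accordance with a partial order. Let $Y_v$ be the down-set of events that have occurred, and take one dichotomization for each event. The primary sets are the antichains. These are in bijection with the down-sets, so (\ref{eq:count}) holds. Likewise, suppose that a respondent may tick at most $k\ge1$ items of a list. Both the levels and the primary sets of item indicators are then the sets of at most $k$ items, and the family is again tight.

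\subsection{Nominal variables without a baseline}
Let each $F_v$ contain the indicators of all the levels of $Y_v$. This family is not tight, but Theorem~\ref{thm:cum} applies. Regard a cell $i_U$ as a set of vertices, one from each $F_v$ with $v\in U$. The space $\A(L\cap F_v)$ is spanned by the constants and the indicators in $L\cap F_v$. If $L$ is disconnected, any cell $i_{U(L)}\subseteq L$ meets every component of $L$ and is itself disconnected. Hence, for a bi-directed expanded graph, $M(\G)$ is defined by
\[
\kappa^{i_U}=0\quad\text{for every cell $i_U$ that is disconnected in $\G$.}
\]
This rule treats all levels alike. It does not contradict Theorem~\ref{thm:main}(ii), because the $\kappa^{i_U}$ are redundant: for $|U|\ge2$ they form a contrast on $\I_U$.

The redundancy affects the degrees of freedom. Let $|V|=2$, and suppose that the bipartite graph formed by the edges between $F_1$ and $F_2$ has $e$ edges and $c$ components, counting isolated vertices. As in Example~\ref{ex:two}, the contrasts supported on these edges form a space of dimension $e-|I_1|-|I_2|+c$. Adding the main effects gives $\dim M(\G)=e+c-2$.

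\section{Discussion}\label{sec:disc}
The property of baseline indicators on which Theorem~\ref{thm:rov} rests is the equality (\ref{eq:count}). It can be checked for each variable separately, before any graph is chosen. When it holds, a search over expanded graphs meets only curved exponential families, whose dimensions are given by (\ref{eq:dim}). When it fails, the same search remains regular if it is confined to bi-directed graphs, but the dimensions must then be computed as ranks.

We do not claim that the number of variables in Theorem~\ref{thm:main}(iii) is the smallest possible. Some bound is needed, since for $|V|=1$ every expanded graph is complete. For a given non-tight expansion, we have not classified the graphs whose models are singular. Finally, Theorem~\ref{thm:support} also allows missing edges between collapsings of the same variable, but it does not decide whether such a model is nonempty.

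\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:tight}}
Give $\A(F)$ the inner product of the uniform distribution on $\C$. Let $\W_L$ be the orthogonal complement of $\sum_{f\in L}\A(L\sm f)$ in $\A(L)$, so that $\dim\W_L=m_L$. Induction on $|S|$ gives
\begin{equation}\label{eq:span}
\A(S)=\sum_{L\subseteq S}\W_L\qquad\text{for every }S\subseteq F .
\end{equation}
Taking $S=F$ proves (i). It also shows that $\C$ is tight if and only if the sum of all the $\W_L$ is direct.

In (ii), $\A(L)$ is the tensor product of the spaces $\A(L\cap F_v)$. Its quotient by $\sum_{f\in L}\A(L\sm f)$ is the tensor product of the corresponding quotients, which gives the formula for $m_L$. Hence $\sum_Lm_L=\prod_v\sum_{L\subseteq F_v}m_L$. By (i), this equals $\prod_v|\C_{F_v}|$ if and only if equality holds in each factor.

In (iii), the contrasts on $\{0,1\}^L$ are the multiples of $(-1)^{\sum_{f\in L}x_f}$. A contrast on $\C_L$, extended by zero, is one of these. It can be nonzero only if $\C_L=\{0,1\}^L$.\qed

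\subsection*{Proof of Theorem~\ref{thm:support}}
We begin with two observations.

(U) \emph{Two distributions of $X_H$ with the same support $\D$ coincide if they have the same margin on $H\sm f$ for every $f\in H$, and the same value of the alternating sum in (\ref{eq:gamma}) at every $j_H\in\J(\D)$.}

Indeed, the terms with $E\ne H$ agree, so the two distributions give the same probability to every cell of $\J(\D)$. They also give the same expectation to every function that omits a coordinate. These functions and the indicators of the cells of $\J(\D)$ span $\mathbb{R}^{\D}$.

For the second observation, let $H\ne\emptyset$ be barren, $K=\an(H)$ and $R=K\sm H$. Removing any part of $H$ from $K$ leaves an ancestral set. Let $D$ be a district of $\G_K$ that meets $H$, and put
\[
H_1=H\cap D,\qquad H_2=H\sm D,\qquad T=(D\cup\pa(D))\sm H_1 .
\]
Vertices of $H$ have no children in $\G_K$, so $T\subseteq R$. The set $H$ is a head exactly when $H_2=\emptyset$, and then $T$ is its tail.

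(S) \emph{If $B$ and $S$ are disjoint subsets of $K\sm H_1$ and $T\subseteq S$, then $S$ m-separates every subset of $H_1$ from $B$.}

Indeed, a collider path in $\G_K$ that starts at a vertex of $H_1$ has an arrowhead there. All its edges except possibly the last are therefore bi-directed, and it ends in $D\cup\pa(D)=H_1\cup T$. Thus any path that leaves $H_1$ in the augmented graph of $\G_K$ passes through $T$. The augmented graph of a smaller ancestral set is a subgraph of this one, and (S) follows.

\medskip\noindent\emph{Necessity.} Suppose that $X_F$ is Markov. A product distribution has a product support, so $\C$ is compatible with $\G$. If $H$ is not a head, (S) gives $X_{H_1}\ci X_{H_2}\mid X_R$. Each logarithm in (\ref{eq:gamma}) is then a function of $E\cap H_1$ plus a function of $E\cap H_2$. As $H_1$ and $H_2$ are nonempty, the alternating sum vanishes, which is (a). If $H$ is a head, (S) gives $X_H\ci X_{R\sm T}\mid X_T$, and (b) follows.

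\medskip\noindent\emph{Sufficiency.} Assume compatibility, (a) and (b). We show by induction on $|K|$ that $X_K$ is Markov for $\G_K$ for every ancestral set $K$. The empty set is trivial. Note that m-separation among subsets of an ancestral set is the same in the induced subgraph as in $\G$. By Theorem~\ref{thm:local} and the induction hypothesis, we need only prove (\ref{eq:local}) for $K=\an(H)$ itself and $f\in H$. Let $D$ be the district of $f$ in $\G_K$. By weak union, it suffices to show that
\begin{equation}\label{eq:goal}
X_{H_1}\ci X_{H_2\cup(R\sm T)}\mid X_T .
\end{equation}

Suppose first that $H_2=\emptyset$, and take $x_R,x'_R\in\C_R$ with $x_T=x'_T$. By (S) and compatibility, the conditional distributions of $X_H$ given $x_R$ and given $x'_R$ both have support $\C_H(x_T)$. For $g\in H$, (S) and the induction hypothesis for $K\sm g$ give $X_{H\sm g}\ci X_{R\sm T}\mid X_T$. The two distributions thus have the same margin on $H\sm g$. By (b) and (U) they are equal, which is (\ref{eq:goal}).

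Suppose now that $H_2\ne\emptyset$, and fix $x_R\in\C_R$. Let $q$ be the conditional distribution of $X_H$ given $x_R$, and let $q'$ be the product of its margins on $H_1$ and $H_2$. By (S) and compatibility, $q$ and $q'$ have the same support. For $g\in H$, (S) and the induction hypothesis for $K\sm g$ give $X_{H_1\sm g}\ci X_{H_2\sm g}\mid X_R$. Hence $q$ and $q'$ have the same margin on $H\sm g$. The alternating sums vanish for $q$ by (a), and for $q'$ because it is a product. So $q=q'$ by (U), that is, $X_{H_1}\ci X_{H_2}\mid X_R$. In addition, (S) and the induction hypothesis for $K\sm H_2$ give $X_{H_1}\ci X_{R\sm T}\mid X_T$. These two statements yield (\ref{eq:goal}) by contraction.

\medskip\noindent\emph{Smoothness.} Let $H\ne\emptyset$ and $R$ be any disjoint sets. The space $\A(H\cup R)$ is the direct sum, over $x_R\in\C_R$, of the spaces of functions on the slices. Each subspace $\A((H\cup R)\sm f)$ with $f\in H$ splits in the same way. Consequently the indicators
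\begin{equation}\label{eq:ind}
1(X_H=j_H,\,X_R=x_R),\qquad x_R\in\C_R,\quad j_H\in\J_H(x_R),
\end{equation}
form a basis of $\A(H\cup R)$ modulo $\sum_{f\in H}\A((H\cup R)\sm f)$. If $\C$ is tight, the sums in (\ref{eq:span}) are direct. Computing the dimension of this quotient from them gives
\begin{equation}\label{eq:slices}
\sum_{x_R\in\C_R}|\J_H(x_R)|=\sum_{H\subseteq L\subseteq H\cup R}m_L .
\end{equation}

Attach to each nonempty ancestral set $K=\an(H)$, with $H$ barren, the indicators (\ref{eq:ind}) for $R=K\sm H$. By induction on $|K|$, the space $\A(K)$ is spanned by the constants and the indicators attached to ancestral subsets of $K$. The intervals $H\subseteq L\subseteq\an(H)$ partition the nonempty subsets of $F$. By (\ref{eq:slices}) and tightness, there are therefore $|\C|-1$ indicators in all. With the constant function they form a basis of $\A(F)$, so their expectations $\mu^{j_H}(x_R)$ are affine coordinates on $\Delta(\C)$.

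For $E\subsetneq H$, the probability $\pr(X_E=j_E,X_R=x_R)$ is an affine function of the coordinates attached to proper ancestral subsets of $K$. Hence $\gamma^{j_H}(x_R)$ equals $\log\mu^{j_H}(x_R)$ plus a smooth function of those coordinates. The map $\mu\mapsto\gamma$ can thus be inverted recursively, and its Jacobian is triangular with positive diagonal. It is therefore a diffeomorphism onto an open set.

If the model is nonempty, then $\C$ is compatible with $\G$. The image of the model is then the intersection of this open set with the linear space defined by (a) and (b). That space has one free coordinate for each head $H$, each $x_T\in\C_T$ and each $j_H\in\J_H(x_T)$, where $T=T(H)$. Applying (\ref{eq:slices}) with $T$ in place of $R$ gives (\ref{eq:dim}).\qed

\subsection*{Proof of Theorem~\ref{thm:main}(i)}
Suppose that a vertex set is partitioned into blocks that index mutually independent vectors. Conditioning on $X_S$ leaves these vectors independent, each being conditioned on its own part of $S$. This gives the following fact.

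(B) \emph{With independent blocks, $X_A\ci X_B\mid X_S$ holds as soon as it holds for the intersections of $A$, $B$ and $S$ with each block. In particular, the distribution is Markov if every block is complete.}

The second claim holds because a complete block cannot meet both of two m-separated sets.

By (B) with the blocks $F_v$, the uniform distribution belongs to $M(\G)$ for every expansion and every expanded graph. Hence $M(\G)$ is nonempty and $\C$ is compatible with $\G$. If every $F_v$ is tight, so is $\C$ by Lemma~\ref{lem:tight}(ii), and Theorem~\ref{thm:support} gives the result.\qed

\subsection*{Proof of Theorem~\ref{thm:main}(ii)}
Suppose that $\theta$ exists; we show that $F_v$ is tight. By invariance of domain, $\theta$ is a homeomorphism onto an open set. Fix a vertex $g\notin F_v$, and let $X_g$ take $d+1\ge2$ values. For $\emptyset\ne L\subseteq F_v$, let $n_L$ be the number of coordinates of $\theta$ labelled $L\cup\{g\}$.

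For $S\subseteq F_v$, let $\G^S$ be the complete bi-directed graph with the edges between $g$ and $S$ removed. Its disconnected sets are the sets $L\cup\{g\}$ with $\emptyset\ne L\subseteq S$, and its model is given by $X_S\ci X_g$. For a nonempty family $\cS$ of subsets of $F_v$ that is closed under taking subsets, put
\[
M_{\cS}=\bigcap_{S\in\cS}M(\G^S),\qquad \A_{\cS}=\sum_{S\in\cS}\A(S).
\]
Then $M_{\cS}$ consists of the distributions for which $\E(\phi\mid X_g)$ is constant for every $\phi\in\A_{\cS}$. It contains the uniform distribution.

Identify $\Delta$ with a product of open simplices by means of the distribution of $X_g$, those of $Y_v$ given $X_g$, and those of $Y_V$ given $(Y_v,X_g)$. In these coordinates $M_{\cS}$ is defined by $d(\dim\A_{\cS}-1)$ independent linear equations. On the other hand, $\theta$ maps $M_{\cS}$ onto an open subset of a coordinate subspace of codimension $\sum_{\emptyset\ne L\in\cS}n_L$. Homeomorphic nonempty manifolds have the same dimension, so
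\begin{equation}\label{eq:codim}
\sum_{\emptyset\ne L\in\cS}n_L=d\,(\dim\A_{\cS}-1).
\end{equation}
Apply (\ref{eq:codim}) to the family of all subsets of a nonempty set $L$, and to the family of its proper subsets. Subtracting gives $n_L=d\,m_L$. Now apply it to the family of all subsets of $F_v$. This gives $\sum_{\emptyset\ne L\subseteq F_v}m_L=|I_v|-1$, so $F_v$ is tight.\qed

\subsection*{Proof of Theorem~\ref{thm:main}(iii)}
Let $p_0$ be the uniform distribution and $\E_0$ its expectation.

\medskip\noindent\emph{Step 1: a linear relation.} Since $F_v$ is not tight, the sum of the spaces $\W_L$, $L\subseteq F_v$, is not direct. There is thus a relation $\sum_{L\subseteq F_v}\psi_L=0$ with $\psi_L\in\W_L$ not all zero. Choose $H$ maximal under inclusion with $\psi_H\ne0$. Then $H\ne\emptyset$, since otherwise the relation would have exactly one nonzero term. Write $H=\{f_1,\dots,f_r\}$. Every other $L$ with $\psi_L\ne0$ omits some $f_i$. Rescaling $\psi_H$, we obtain $\phi\in\W_H$ with
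\begin{equation}\label{eq:rel}
\E_0\phi^2=1,\qquad \phi=\phi_1+\dots+\phi_r,\qquad \phi_i\in\A(F_v\sm f_i).
\end{equation}
The function $\phi$ is orthogonal to $\A(L)$ for every $L\subsetneq H$. In particular, $\E_0\phi=0$.

It follows that $\phi(x_H)\,p_0(X_H=x_H)$ is a nonzero contrast on $\C_H$. A nonzero contrast in $r$ coordinates has at least $2^r$ nonzero cells. This follows by induction, since at least two values of the first coordinate carry a nonzero contrast in the other coordinates. Hence $2^r\le|\C_H|\le|I_v|$, and so $|V|\ge r+3$.

\medskip\noindent\emph{Step 2: the graph.} Choose vertices $y,z,w_1,\dots,w_r$ from the expansions of $r+2$ distinct variables other than $Y_v$. Let $N$ be the union of $F_v$ and these vertices. On $N$, draw all bi-directed edges within $F_v$, together with
\[
y\to z,\qquad z\to f\ \ (f\in F_v\sm H),\qquad w_i\to f_i\ \ (1\le i\le r),
\]
and the path
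\begin{equation}\label{eq:path}
z\leftrightarrow w_1\leftrightarrow\cdots\leftrightarrow w_r\leftrightarrow f_1 .
\end{equation}
Order the vertices outside $N$, and draw an arrow into each of them from every vertex of $N$ and from every earlier vertex outside $N$. The result is an expanded graph $\G$ in which $N$ is ancestral. A vertex outside $N$ is adjacent to all other vertices, and it is a common child of any two vertices of $N$. Hence, if $S$ m-separates nonempty sets $A$ and $B$, then $A\cup B\cup S\subseteq N$.

\medskip\noindent\emph{Step 3: an equation satisfied by the model.} The vertex $y$ is isolated in the subgraph induced by $\an(H\cup\{y\})=H\cup\{y,w_1,\dots,w_r\}$. So $X_y\ci X_H$ throughout $M(\G)$.

For each $i$, the set $N\sm\{f_i,w_i\}$ is ancestral. In the subgraph that it induces, the path (\ref{eq:path}) is broken at $w_i$. Collider paths from $y$ therefore reach only $z,w_1,\dots,w_{i-1}$. Writing $Z_i=(X_z,(X_{w_k})_{k\ne i})$, we conclude that $X_y\ci X_{F_v\sm f_i}\mid Z_i$ throughout $M(\G)$.

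Choose a function $\eta$ of $X_y$ and a function $\zeta$ of $X_z$, each with mean $0$ and variance $1$ under $p_0$. Define a smooth function on $\Delta$ by
\[
\Phi(p)=\sum_{i=1}^r\cov_p\{\E_p(\phi_i\mid Z_i),\,\E_p(\eta\mid Z_i)\}.
\]
For $p\in M(\G)$, the independencies just found, the law of total covariance and (\ref{eq:rel}) give
\[
\Phi(p)=\sum_{i=1}^r\cov_p(\phi_i,\eta)=\cov_p(\phi,\eta)=0 .
\]
At $p_0$ both conditional expectations in each term of $\Phi$ are constant, so $\Phi(p)=O(\|p-p_0\|^2)$. Thus $\Phi(p_0+u)=\Phi_2(u)+o(\|u\|^2)$ for a quadratic form $\Phi_2$. Since $\Phi$ vanishes on $M(\G)$, the form $\Phi_2$ vanishes on its tangent cone at $p_0$.

For small $s$ and $t$, the table $p_{s,t}=p_0\,(1+s\phi\zeta+t\zeta\eta)$ belongs to $\Delta$. Under $p_0$, the variables $Y_v,X_y,X_z,X_{w_1},\dots,X_{w_r}$ are independent. It follows that $Z_i$ has the same distribution under $p_{s,t}$ as under $p_0$, and that under $p_{s,t}$
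\[
\E(\phi_i\mid Z_i)=\E_0\phi_i+s\,\zeta\,\E_0(\phi_i\phi),\qquad \E(\eta\mid Z_i)=t\,\zeta .
\]
Therefore
\begin{equation}\label{eq:st}
\Phi(p_{s,t})=st\sum_{i=1}^r\E_0(\phi_i\phi)=st .
\end{equation}

\medskip\noindent\emph{Step 4: two segments in the model.} Under $p_{0,t}$, the blocks $F_v$, $\{y,z\}$, $\{w_1\},\dots,\{w_r\}$ of $N$ are independent. Each is complete, so $p_{0,t}\in M(\G)$ by (B) and Step 2.

Under $p_{s,0}$, the blocks $F_v\cup\{z\}$, $\{y\}$, $\{w_1\},\dots,\{w_r\}$ are independent. Let $S$ m-separate $A$ and $B$. By (B) we need only consider the first block, and only when both $A$ and $B$ meet it. As $F_v$ is complete, we may assume that $B$ meets this block in $z$ alone and that $A$ contains some $a\in F_v$. Put $L=(A\cup S)\cap F_v$. We claim that $L\subsetneq H$.

If some $f\in L$ lay outside $H$, then $z\to f$, followed by $f\leftrightarrow a$ if $f\ne a$, would be a collider path. If $L=H$, then every $w_i$ would be an ancestor of $A\cup S$, and (\ref{eq:path}), followed by $f_1\leftrightarrow a$ if $f_1\ne a$, would be a collider path. In either case the path would join $z$ to $a$ inside $\an(A\cup B\cup S)$, contrary to m-separation. This proves the claim.

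Hence $\phi$ is orthogonal to $\A(L)$, that is, $\E_0(\phi\mid X_L)=0$. The pair $(X_L,X_z)$ then has the same distribution under $p_{s,0}$ as under $p_0$, so $X_L\ci X_z$. Weak union gives $X_{A\cap F_v}\ci X_z\mid X_{S\cap F_v}$, as required. Thus $p_{s,0}\in M(\G)$.

\medskip\noindent\emph{Step 5: conclusion.} By Step 4, the tangent cone at $p_0$ contains $u_1=p_0\phi\zeta$ and $u_2=p_0\zeta\eta$. By (\ref{eq:st}), $\Phi_2(u_1+u_2)=1$. By Step 3, the cone does not contain $u_1+u_2$, so it is not a linear space.\qed

\subsection*{Proof of Theorem~\ref{thm:cum}}
We use three standard properties of joint cumulants \citep[Chapter 2]{mcc87}. They are multilinear. They vanish when their arguments split into two nonempty independent groups. Finally,
\begin{equation}\label{eq:mom}
\E\prod_{v\in U}\phi_v=\sum_{\pi}\prod_{U'\in\pi}\cum(\phi_v:v\in U'),
\end{equation}
where $\pi$ runs over the partitions of $U$. By (\ref{eq:mom}), the M\"obius parameter $\pr(Y_U=j_U)$ equals $\kappa^{j_U}$ plus a polynomial in entries of $\kappa$ indexed by proper subsets of $U$. This relation has a polynomial inverse, so $\kappa$ is a smooth parameterization.

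Let $L$ be disconnected, with components $L_1,\dots,L_k$. Each $F_v$ is complete, so the sets $U_l=U(L_l)$ partition $U(L)$. If the distribution is Markov and $\phi_v\in\A(L\cap F_v)$, then the groups $(\phi_v)_{v\in U_l}$ are mutually independent. The stated cumulant therefore vanishes.

Conversely, assume all the constraints, and let $\phi_v\in\A(L\cap F_v)$ for $v\in U(L)$. If $U'\subseteq U(L)$ meets two of the sets $U_l$, then $L\cap\bigcup_{v\in U'}F_v$ is disconnected, and so $\cum(\phi_v:v\in U')=0$. Only the partitions that refine $\{U_1,\dots,U_k\}$ then contribute to (\ref{eq:mom}), and hence
\[
\E\prod_{v\in U(L)}\phi_v=\prod_{l=1}^k\E\prod_{v\in U_l}\phi_v .
\]
Taking $\phi_v$ to be the indicator of an arbitrary value of $X_{L\cap F_v}$ shows that $X_{L_1},\dots,X_{L_k}$ are mutually independent. This is the connected set Markov property.

By (\ref{eq:cum}), the image of $M(\G)$ under $\kappa$ is the intersection of an open set with a linear space. It contains the image of the uniform distribution, so $M(\G)$ is a curved exponential family.\qed

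\end{document}
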